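# A Slow Mode Lowers the Computational Threshold of Sparse PCA for Gaussian Vector Autoregressions, Assuming Bipartite Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a stationary, mean zero Gaussian VAR(1) series must be for a polynomial time algorithm to estimate the $s$-sparse leading eigenvector of its $d\times d$ covariance matrix. Let $r\ge2$ be the ratio of the two largest eigenvalues and $\tau$ the relaxation time of the unknown transition matrix. Let $L$ bound the size of the covariance, with its leading eigenvalue lowered to the second, relative to the innovation covariance. For $T$ observations put $n=1+T/L$. The statistical threshold is $n\approx s/r$, whatever the value of $\tau$. We give a polynomial time estimator, tuned only by $s$, that attains the minimax rate once
$$n\gtrsim\Big(\frac sr+\frac{s^2}{r^2\max\{1,\tau/L\}}\Big)\log d .$$
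Under the bipartite planted clique conjecture, and for $d$ a sufficiently large polynomial in the other parameters, this condition cannot be improved by any power of $s$. Thus a slow mode reduces the amount of data needed for efficient computation. If the transition matrix is a contraction and the innovations are well conditioned, the gain is automatic, and the threshold is $s/r+s^2/r^3$. For $L=1$, and under the same conjecture, efficient estimators that use only the sample covariance matrix cannot obtain this gain.

## 1 Introduction

This paper concerns the cost of computing a sparse principal component from a single trajectory. We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary vector autoregressive (VAR) model
$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\rm i.i.d.}{\sim}N_d(0,\Psi),\tag{1.1}$$
with $A$ and $\Psi$ unknown. Let $\Sigma=\operatorname{Var}(X_t)$ have eigenvalues $\lambda_1>\lambda_2\ge\cdots$. The target is its leading eigenvector $u$, which has at most $s$ nonzero entries. The dimension $d$ may be far larger than $T$.

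For independent data the problem has two thresholds. If $r=\lambda_1/\lambda_2\ge2$, then up to logarithms $s/r$ observations suffice for exhaustive search (Vu and Lei, 2012), while known efficient methods need $s/r+s^2/r^2$ (Johnstone and Lu, 2009). Reductions from planted clique indicate that the quadratic dependence on $s$ is unavoidable (Berthet and Rigollet, 2013; Wang, Berthet and Samworth, 2016; Gao et al., 2017; Brennan and Bresler, 2019).

Wang, Han and Liu (2013) proposed to regard $A$ as a nuisance and to analyze (1.1) as though the observations were independent. Their estimator maximizes the sample variance over sparse directions. It is NP-hard to compute in general, and its error bound diverges as $\|A\|_2\to1$. Wang, Lu and Liu (2014) gave a polynomial time method whose guarantees also deteriorate with $\|A\|_2$. Fujimori et al. (2021) obtained bounds that grow with mixing coefficients. These works leave two questions open. What is the computational threshold under dependence? And does an efficient algorithm lose anything by treating the data as independent?

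Dependence is known to help in other problems. Examples are learning from random walks (Bshouty et al., 2005; Cornacchia et al., 2026), learning random fields from dynamics (Gaitonde et al., 2024) and clustering in hidden Markov models (Kaddouri and Ndaoud, 2026). Least squares estimation of $A$ does not require mixing (Simchowitz et al., 2018). Closest to our method, Lam et al. (2011) and Lyu and Yuan (2025) exploit the temporal structure of latent factors to estimate their loadings. We know of no earlier determination of the computational threshold of sparse PCA in terms of the dynamics.

In this paper we answer both questions for the model (1.1) with $r\ge2$. Two time scales matter. One is the relaxation time $\tau$ of $A$. The other is a number $L\ge1$, defined in Section 3, that bounds the time scales in the directions orthogonal to $u$. It equals $1$ for independent data. With $n=1+T/L$, we show that the minimax rate is attained in polynomial time once $n$ exceeds a multiple of $n_{\rm c}\log d$, where
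$$n_{\rm c}=\frac sr+\frac{s^2}{r^2\gamma},\qquad \gamma=\max\Big\{1,\frac\tau L\Big\}.\tag{1.2}$$
Under the bipartite planted clique conjecture, and when $d$ is a large enough polynomial, no efficient estimator succeeds with high probability at $n\le s^{-\epsilon}n_{\rm c}$. The statistical threshold $s/r$ does not involve $\tau$. So, for fixed $L$, the relaxation time *divides* the computational term, and the statistical-computational gap closes when $r\gamma\ge s$.

The upper bound assumes no sparsity, symmetry or norm bound on $A$, and no independence between the principal component and the rest of the series. The reason is structural. Stationarity forces any mode much slower than $L$ to be carried by the principal component, so that summing over blocks of time amplifies the signal. If $\|A\|_2<1$ and $\Psi$ is well conditioned, a large $r$ forces such a mode to exist.

Treating the data as independent is statistically optimal, but it has a computational price. For $L=1$ and $d\gg s^2$, and under the same conjecture, efficient functions of the sample covariance remain subject to the $s^2/r^2$ barrier. Under a partite form of the conjecture, so does every efficient estimator that ignores the time order, provided that $r\tau\le s^{1-\epsilon}$.

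Section 2 gives background, and Section 3 defines the model class and the estimator. Section 4 states and proves the results. Section 5 works out an example and lists the limitations.

## 2 Background

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The indicator vector of a set $R$ is $1_R$. The letters $G,G',G''$ denote independent matrices with i.i.d. $N(0,1)$ entries. The data matrix $\mathbf X\in\mathbb R^{T\times d}$ has rows $X_t^\top$, and $S=\mathbf X^\top\mathbf X/T$. Estimators are unit vectors. Algorithms may be randomized, and they use real arithmetic and Gaussian sampling.

### 2.1 Vector Autoregressive Time Series

We assume that $d\ge2$, that $\Psi\succ0$, and that the spectral radius $\varrho$ of $A$ is less than $1$. The condition $\|A\|<1$ is not required. The stationary solution of (1.1) has mean zero and satisfies
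$$\Sigma=A\Sigma A^\top+\Psi.\tag{2.1}$$
The *relaxation time* is $\tau(A)=(1+\varrho)/(1-\varrho)$. We split the series as
$$X_t=f_tu+Y_t,\qquad f_t=u^\top X_t,$$
or $\mathbf X=fu^\top+\mathbf Y$. The variables $f_t$ and $Y_t$ are uncorrelated at equal times, but they may be correlated at other lags.

### 2.2 Bipartite Planted Clique

Consider an $m\times d'$ matrix of independent fair bits. Under the alternative, a uniformly random $q\times s$ submatrix is replaced by ones. In the *partite* version the rows are split into $q$ known groups of equal size, and one planted row is drawn uniformly from each group.

**Assumption 2.1.** Let $s\to\infty$, with $m$ and $d'$ between fixed positive powers of $s$, and with $q=o(\sqrt m)$ and $s=o(\sqrt{d'})$. For every polynomial time test, the sum of the two error probabilities has limit inferior at least $1/2$.

This assumption and its partite version are the bipartite cases of Conjecture 2.3 of Brennan and Bresler (2020), with the error level made explicit. Only our computational lower bounds use them.

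## 3 Sparse PCA for VAR Time Series

Let $\Sigma_0=\Sigma-(\lambda_1-\lambda_2)uu^\top$. For $r\ge2$, $L\ge1$ and $1\le\tau\le4rL$, define
$$\mathcal M(s,r,L,\tau)=\big\{(A,\Psi):\ \|u\|_0\le s,\ \ \lambda_1\ge r\lambda_2,\ \ \Sigma_0\preceq L\Psi,\ \ \tau(A)\ge\tau\big\}.$$
The third condition holds with $L=\lambda_2/\lambda_{\min}(\Psi)$, and with $L=1$ when $A=0$. The restriction on $\tau$ excludes nothing, because Lemma 4.7 gives $\tau(A)\le4L\lambda_1/\lambda_2$. Throughout, $n=1+T/L$, and $\gamma$ and $n_{\rm c}$ are as in (1.2). Note that $\gamma\le4r$.

We also consider contractions with well conditioned innovations:
$$\mathcal M_0(s,r,L,\kappa)=\big\{(A,\Psi):\ \|u\|_0\le s,\ \lambda_1\ge r\lambda_2,\ \|A\|<1,\ \lambda_2\le L\lambda_{\min}(\Psi),\ \|\Psi\|\le\kappa\lambda_{\min}(\Psi)\big\}.$$

Let $\mathcal T(z)$ keep the $401s$ entries of $z$ that are largest in absolute value, and normalize the result. Set $\mathcal T(0)=e_1$. The estimator $\widehat u$ is computed in four steps.

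1. **Aggregate.** For each $h\in\{1,2,4,\dots\}$ with $h\le T$, and each sign $\varsigma\in\{\pm1\}$, form
$$\bar X_i=h^{-1/2}\sum_{t=(i-1)h+1}^{ih}\varsigma^tX_t,\qquad 1\le i\le\lfloor T/h\rfloor .$$
2. **Relax.** For each $(h,\varsigma)$, find $\widehat M$ that maximizes $\sum_i\bar X_i^\top M\bar X_i$, to within a factor $0.99$, subject to $M\succeq0$, $\operatorname{tr}M=1$ and $\sum_{jk}|M_{jk}|\le s$.
3. **Refine.** For each vector $v$ in an orthonormal eigenbasis of each $\widehat M$, start from $\mathcal T(v)$ and apply the map $v\mapsto\mathcal T(Sv)$ a total of $J=\lceil5\log(2T)\rceil+1$ times.
4. **Select.** Among the resulting vectors, output one that maximizes $v^\top Sv$.

The running time is polynomial in $d$ and $T$, and the only tuning parameter is $s$. Step 2 is the relaxation of d'Aspremont et al. (2007), and Step 3 is the truncated power method of Yuan and Zhang (2013). Combining the two follows Wang, Lu and Liu (2014). Only Step 1 uses the time order.

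## 4 Theoretical Properties

### 4.1 Main Results

**Theorem 4.1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $n\ge C_\delta\,n_{\rm c}\log d$, then for every model in $\mathcal M(s,r,L,\tau)$, with probability at least $1-\delta$,*
$$\sin^2\angle(u,\widehat u)\le C_\delta\,\frac{s\log(ed/s)}{rn}.\tag{4.1}$$

In the computational lower bounds, $\epsilon\in(0,1)$ is fixed, $s\to\infty$, and $d,T,L,r$ are at most polynomial in $s$. We say that an estimator $\widetilde u$ *fails* on a class if
$$\liminf_{s\to\infty}\ \sup_{\text{class}}\ \mathbb P\big(|\widetilde u^\top u|\le s^{-1/4}\big)\ge\tfrac12 .$$

**Theorem 4.2.** *Suppose that Assumption 2.1 holds, that $d/(s+TL)^2\to\infty$, and that $n\le s^{-\epsilon}n_{\rm c}$. Then every polynomial time estimator fails on $\mathcal M(s,r,L,\tau)$. If $L=1$, the condition on $d$ can be weakened to $d/s^2\to\infty$.*

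**Corollary 4.3.** *On $\mathcal M_0(s,r,L,\kappa)$, the bound (4.1) holds with probability at least $1-\delta$ once*
$$n\ge C_\delta\Big(\frac sr+\frac{\kappa s^2}{r^3}\Big)\log d.$$
*Conversely, suppose that Assumption 2.1 holds, $\kappa\ge4$, $d/s^2\to\infty$ and $n\le s^{-\epsilon}(s/r+s^2/r^3)$. Then every polynomial time estimator fails on this class.*

The next result shows that the time order is needed.

**Theorem 4.4.** *Let $d/s^2\to\infty$ and $s^\epsilon\le T\le s^{2-\epsilon}/r^2$. For any $\tau\in[1,4r]$, the following estimators fail on $\mathcal M(s,r,1,\tau)$.*

*(a) Under Assumption 2.1, every polynomial time estimator that depends on the data only through $S$.*

*(b) Under the partite version of Assumption 2.1, and if $r\tau\le s^{1-\epsilon}$, every polynomial time estimator that is invariant under permutations of $X_1,\dots,X_T$.*

Finally, we record the statistical benchmark.

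**Proposition 4.5.** *(a) On $\mathcal M(s,r,L,\tau)$, a maximizer of $v^\top Sv$ over $s$-sparse unit vectors satisfies (4.1) with probability at least $1-\delta$ once $n\ge C_\delta(s/r)\log d$.*

*(b) Let $2\le s\le d/4$. For every estimator $\widetilde u$ there is a model in $\mathcal M(s,r,L,\tau)\cap\mathcal M_0(s,r,L,4)$ under which, with probability at least $1/7$,*
$$\sin^2\angle(u,\widetilde u)\ge c\min\Big\{1,\frac{s\log(ed/s)}{rn}\Big\},$$
*where $c>0$ is an absolute constant.*

**Remark 4.6.** The estimator in Proposition 4.5(a) is that of Wang, Han and Liu (2013). It is therefore rate optimal even when $T$ is smaller than the relaxation time. If our algorithm is run with $h=1$ only, it depends on $S$ alone. The proof of Theorem 4.1 with $\tau=1$ shows that it then succeeds once $n\ge C_\delta(s/r+s^2/r^2)\log d$. So the exponent in Theorem 4.4 is sharp.

### 4.2 Technical Proofs

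#### 4.2.1 Consequences of stationarity

Unless stated otherwise, the model belongs to $\mathcal M(s,r,L,\tau)$. The first lemma bounds the memory of $Y_t$ without reference to $A$. Working with spectral densities follows Basu and Michailidis (2015). The inequality itself is a relative of the $H_{-1}$ variance bound for nonreversible Markov processes (Komorowski et al., 2012).

**Lemma 4.7.** *(i) For every unit vector $v$, the covariance matrix of $\mathbf Yv$ has trace at most $T\lambda_2$ and norm at most $\sigma^2:=8T\lambda_2/n$. Also $\|\operatorname{Var}(f)\|\le4L\lambda_1^2/\lambda_2$.*

*(ii) The matrix $K=\Sigma^{-1/2}A\Sigma^{1/2}$ satisfies $\sigma_1(K)^2\le1-\lambda_2/(L\lambda_1)$ and $\sigma_2(K)^2\le1-1/L$. In particular, $\tau(A)\le4L\lambda_1/\lambda_2$.*

*Proof.* For $|z|=1$ put $D=I-zA$. By (2.1), $\Psi=D\Sigma+\Sigma D^*-D\Sigma D^*$. Hence the spectral density $\phi(z)=v^\top D^{-1}\Psi(D^*)^{-1}v$ of the series $v^\top X_t$ satisfies
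$$\phi=2\operatorname{Re}\big(v^\top D^{-1}\Sigma v\big)-v^\top\Sigma v\le2\sqrt\phi\,\sqrt{v^\top\Sigma\Psi^{-1}\Sigma v}.$$
The norm of a Toeplitz matrix is at most the supremum of its symbol. Therefore
$$\|\operatorname{Var}(\mathbf Xv)\|\le4v^\top\Sigma\Psi^{-1}\Sigma v\le4L\,v^\top\Sigma\Sigma_0^{-1}\Sigma v .$$
The right side equals $4L\lambda_1^2/\lambda_2$ for $v=u$, and it is at most $4L\lambda_2$ for a unit vector $v\perp u$. The trace bound is immediate. Since the norm is at most the trace and $\min\{T,4L\}\le8T/n$, part (i) follows.

By (2.1) again, $KK^\top\preceq I-L^{-1}\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. The eigenvalues of the right side are $1-\lambda_2/(L\lambda_1)$, once, and $1-1/L$. Finally, $\varrho\le\sigma_1(K)$ and $\tau(A)\le4/(1-\varrho^2)$. □

The next lemma shows that a slow mode is carried by the principal component.

**Lemma 4.8.** *If $\tau(A)\ge100L$, there is a sign $\varsigma$ such that for all integers $1\le h\le\tau(A)/4$,*
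$$\operatorname{Var}\Big(h^{-1/2}\sum_{t=1}^h\varsigma^tf_t\Big)\ge\frac{h\lambda_1}4 .$$

*Proof.* Let $\mu$ be an eigenvalue of $A$ of modulus $\varrho$. Since $1-\varrho\le2/\tau(A)$, we have $\varrho^4>1-1/L$. If $\mu$ were not real, Weyl's product inequality would give $\varrho^2=|\mu\bar\mu|\le\sigma_1(K)\sigma_2(K)\le(1-1/L)^{1/2}$, a contradiction. So $\mu=\varsigma\varrho$ for a sign $\varsigma$, with a real left eigenvector $w$.

The series $\zeta_t=w^\top X_t$ is AR(1) with coefficient $\mu$ and variance
$$V=\frac{w^\top\Psi w}{1-\varrho^2}\ge25L\,w^\top\Psi w\ge25\operatorname{Var}(w^\top Y_t).$$
Let a bar denote the signed and normalized sum in the statement. Since $\varrho^h\ge1/2$, we have $\operatorname{Var}(\bar\zeta)\ge hV/2$. Also $\operatorname{Var}(w^\top\bar Y)\le hV/25$. The triangle inequality in $\bar\zeta=(w^\top u)\bar f+w^\top\bar Y$ gives
$$|w^\top u|\operatorname{Var}(\bar f)^{1/2}\ge\sqrt{hV}\,\big(2^{-1/2}-1/5\big)\ge\sqrt{hV}/2 .$$
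As $f_t$ and $Y_t$ are uncorrelated, $(w^\top u)^2\lambda_1\le V$. The claim follows. □

For contractions, a large eigenvalue ratio forces a slow mode.

**Lemma 4.9.** *For a model in $\mathcal M_0(s,r,L,\kappa)$, put $L'=\lambda_2/\lambda_{\min}(\Psi)$. Then $\max\{1,\tau(A)/L'\}\ge r/(1200\kappa)$.*

*Proof.* Let $j=\lfloor(\lambda_1-\lambda_2)/(100\|\Psi\|)\rfloor$, so that $j+1>rL'/(200\kappa)$. If $j<5L'$, then $r<1200\kappa$ and we are done. Assume that $j\ge5L'$, and put $\alpha=u^\top A^ju=u^\top K^ju$.

We have $\Sigma-A^j\Sigma(A^j)^\top=\sum_{i<j}A^i\Psi(A^i)^\top\preceq j\|\Psi\|I$. Since $\|A^j\|\le1$, evaluating at $u$ gives
$$\lambda_1-j\|\Psi\|\le\lambda_2+(\lambda_1-\lambda_2)\alpha^2 .$$
Hence $\alpha^2\ge0.99$.

Write $K^j$ in an orthonormal basis that starts with $u$. Since $\|K^j\|\le1$, both off-diagonal blocks have norm at most $0.1$. By Lemma 4.7(ii), applied with $L'$,
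$$\sigma_1(K^j)\sigma_2(K^j)\le\big(\sigma_1(K)\sigma_2(K)\big)^j\le e^{-j/(2L')}\le0.1 .$$
This product bounds every $2\times2$ minor of $K^j$ in orthonormal bases. So for unit vectors $v,v'\perp u$ we get $|\alpha\,v^\top K^jv'|\le0.1+0.01$. It follows that $\|K^j-\alpha uu^\top\|\le1/4$.

By the Bauer–Fike theorem and continuity of eigenvalues, $K^j$ has an eigenvalue within $1/4$ of $\alpha$. Thus $\varrho^j\ge0.7$, and $\tau(A)\ge1/(1-\varrho)\ge2j>rL'/(200\kappa)$. □

#### 4.2.2 Upper bounds

In this part $c$ and $C$ depend only on $\delta$, and "with high probability" means with probability at least $1-\delta/10$. Fewer than ten such events are used. We write $C_*$ for the constant in the sample size condition, which is chosen last. Put $k=\lceil s\log(ed/s)\rceil$ and $F=\|f\|^2$.

**Lemma 4.10.** *Let $z_1,z_2$ be centered, jointly Gaussian vectors of the same length, with covariance matrices $K_1,K_2$. There is an absolute constant $C$ such that, for all $x>0$, with probability at least $1-2e^{-x}$,*
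$$|z_1^\top z_2-\mathbb Ez_1^\top z_2|\le C\|K_2\|^{1/2}\big(\sqrt{x\operatorname{tr}K_1}+x\|K_1\|^{1/2}\big).\tag{4.2}$$
*Also, if $K_1\ne0$, then $\mathbb P(\|z_1\|^2\le x\operatorname{tr}K_1)\le2\sqrt x$.*

*Proof.* Write $z_i=B_iz$ with $z$ standard Gaussian. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) says that $|z^\top Bz-\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|x)$ with probability at least $1-2e^{-x}$. Apply it to $B=B_1^\top B_2$.

For the second claim, let $a_i$ be the eigenvalues of $K_1/\operatorname{tr}K_1$. Markov's inequality bounds the probability by $e\prod_i(1+2a_i/x)^{-1/2}\le e(1+2/x)^{-1/2}\le2\sqrt x$. □

**Lemma 4.11.** *Let $n\ge C_*(s/r)\log d$ with $C_*$ large. Outside an event of probability $6\delta/10$, we have $F\ge\max\{1.8T\lambda_2,\,cT\lambda_1\}$, and all $402s$-sparse unit vectors $v$ satisfy*
$$\|\mathbf Yv\|^2\le\nu F,\qquad|f^\top\mathbf Yv|\le\xi F,$$
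*where $\nu=\min\{0.6,\ C(1+k/n)/r\}$ and $\xi=C\sqrt{k/(rn)}\le10^{-3}$.*

*Proof.* Note that $k/(rn)\le C/C_*$. Lemma 4.10 and Markov's inequality give $cT\lambda_1\le F\le CT\lambda_1$. This proves the bound on $F$ unless $\lambda_1/\lambda_2<1.8/c$. In that case $r$ is bounded, so $n$ is large. Lemma 4.7 then gives
$$\frac{\operatorname{Var}(F)}{(T\lambda_1)^2}\le\frac{8\lambda_1}{\lambda_2(n-1)},$$
and Chebyshev's inequality yields $F\ge0.9T\lambda_1\ge1.8T\lambda_2$.

Take a $1/4$-net of the unit sphere on each support of size $\min\{402s,d\}$. There are at most $e^{Ck}$ points in all. On each sphere, the maximum absolute value of a linear or quadratic form is at most twice its maximum on the net. Hence (4.2) with $x=Ck$ gives, uniformly in $v$,
$$\|\mathbf Yv\|^2\le T\lambda_2\big\{1+C\big(\sqrt{k/n}+k/n\big)\big\}.$$
Dividing by $F$ gives the first claim, since $1/1.8<0.6$ and $C_*$ is large.

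For the second claim, let $P$ project onto the top $\min\{k,T\}$ eigenvectors of $\operatorname{Var}(f)$, and let $Q=I-P$. The covariance of $P\mathbf Yv$ has trace at most $k\sigma^2$. The same net argument gives $\|P\mathbf Yv\|\le C\sigma\sqrt k$ uniformly, so $|f^\top P\mathbf Yv|\le C\sigma\sqrt{kT\lambda_1}$.

Since $\mathbb Ef^\top\mathbf Yv=0$, the Cauchy–Schwarz inequality gives
$$|\mathbb Ef^\top Q\mathbf Yv|=|\mathbb Ef^\top P\mathbf Yv|\le\sigma\sqrt{kT\lambda_1}.$$
The covariance of $Qf$ has trace at most $T\lambda_1$ and norm at most $T\lambda_1/k$. So (4.2) and the net give $|f^\top Q\mathbf Yv|\le C\sigma\sqrt{kT\lambda_1}$ uniformly. Add the two bounds and divide by $F\ge cT\lambda_1$. □

**Lemma 4.12.** *Let $n\ge C_*n_{\rm c}\log d$ with $C_*$ large. On the event of Lemma 4.11, and outside a further event of probability $2\delta/10$, one of the eigenvectors $v$ used in Step 3 has $|v^\top u|\ge1/5$.*

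*Proof.* Let $\Gamma\ge100$ be a constant, fixed below. If $\gamma\le\Gamma$, take $h=1$ and $\varsigma=1$. Otherwise take $\varsigma$ from Lemma 4.8, and let $h$ be the largest power of two not exceeding $\min\{T,\tau/4\}$.

Step 1 multiplies $\mathbf X$ on the left by a matrix with $\lfloor T/h\rfloor$ orthonormal rows. Write the result as $\bar{\mathbf X}=\bar fu^\top+\bar{\mathbf Y}$. For a unit vector $v$, the covariance of $\bar{\mathbf Y}v$ has norm at most $\sigma^2$ and trace at most $\beta T\lambda_2$, where $\beta=\min\{1,8T/(hn)\}$. If $\gamma>\Gamma$, then $T/h\le2\max\{1,4T/\tau\}$ and $T/(\tau n)\le1/\gamma$. So in both cases
$$\beta\le\Gamma(1/n+1/\gamma).$$

Apply (4.2) to each entry of $\bar{\mathbf Y}^\top\bar{\mathbf Y}$. With high probability, every feasible $M$ satisfies $\operatorname{tr}(\bar{\mathbf Y}^\top\bar{\mathbf Y}M)\le T\lambda_2(1+r\eta)$, where
$$\eta=\frac{Cs}r\Big(\sqrt{\frac{\beta\log d}n}+\frac{\log d}n\Big)\le C\sqrt{\Gamma/C_*}.$$

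We claim that
$$T\lambda_2(1+r\eta)\le0.6\|\bar f\|^2 .$$
If $\gamma\le\Gamma$, then $\|\bar f\|^2=F$, and $T\lambda_2(1+r\eta)/F\le1/1.8+\eta/c$. If $\gamma>\Gamma$, Lemma 4.8 gives $\mathbb E\|\bar f\|^2\ge T\lambda_1/8$, so $\|\bar f\|^2\ge cT\lambda_1$ with high probability. Since $r\ge\gamma/4$, the ratio is then at most $(4/\Gamma+\eta)/c$. Choosing first $\Gamma$ and then $C_*$ proves the claim.

The matrix $uu^\top$ is feasible and has objective value $\|\bar f\|^2$. Hence
$$0.99\|\bar f\|\le\|\bar{\mathbf X}\widehat M^{1/2}\|_F\le\|\bar f\|\,(u^\top\widehat Mu)^{1/2}+\sqrt{0.6}\,\|\bar f\|,$$
and $u^\top\widehat Mu\ge1/25$. This quantity is a weighted average of $(v^\top u)^2$ over the eigenvectors of $\widehat M$. □

**Lemma 4.13.** *Let $z=\alpha u+e$ with $e\perp u$. Suppose that $|e^\top v|\le\omega<20\alpha$ for all $402s$-sparse unit vectors $v$. Then*
$$\tan\angle(u,\mathcal T(z))\le\frac{1.05\,\omega}{\alpha-\omega/20}.$$

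*Proof.* Let $E$ be the union of the retained coordinates and the support of $u$. Then $z_E=\alpha u+e_E$, with $e_E\perp u$ and $\|e_E\|\le\omega$. Truncation deletes at most $s$ entries of $z_E$. Each is no larger than any of at least $400s$ retained entries outside the support of $u$, where $z=e$. So the deleted part has norm at most $\omega/20$. □

*Proof of Theorem 4.1.* Work on the events of Lemmas 4.11 and 4.12. Let $t_j$ be the tangent of the angle between $u$ and the $j$-th iterate started from the eigenvector of Lemma 4.12. Lemma 4.13 with $\alpha\ge1/5$ and $\omega=1$ gives $t_0\le7$.

An iterate with tangent $t\le7$ is proportional to $u+tv'$, where $v'\perp u$ is a $402s$-sparse unit vector. We have
$$\frac{\mathbf X^\top\mathbf X(u+tv')}F=\Big(1+\frac{t\,f^\top\mathbf Yv'}F\Big)u+\frac{\mathbf Y^\top(f+t\mathbf Yv')}F .$$
Lemma 4.13 applies with $\alpha\ge1-7\xi$ and $\omega=\xi+\nu t$. It gives
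$$t_{j+1}\le1.35(\xi+\nu t_j)\le1.35\,\xi+0.81\,t_j\le7 .$$
Hence $t_{J-1}\le8\xi+7(0.81)^{J-1}\le8\xi+7/n$. One more step gives $t_J\le8\xi+10\nu/n\le C\sqrt{k/(rn)}$.

It remains to analyze Step 4. Any $401s$-sparse unit vector $v$, with $x=|\sin\angle(u,v)|$, satisfies
$$1-x^2-2\xi x\le\|\mathbf Xv\|^2/F\le1-0.4x^2+2\xi x.\tag{4.3}$$
Comparing $\widehat u$ with the iterate above shows that $\widehat x=|\sin\angle(u,\widehat u)|$ obeys $0.4\widehat x^2\le2\xi\widehat x+t_J^2+2\xi t_J$. Thus $\widehat x\le C(\xi+t_J)$, which is (4.1). □

*Proof of Proposition 4.5(a).* The maximizer has $\|\mathbf Xv\|^2\ge\|\mathbf Xu\|^2=F$. By (4.3), $x\le5\xi$. □

#### 4.2.3 Lower bounds

From here on $c$ and $C$ are absolute constants. We first construct the scalar processes used in the hard models.

**Lemma 4.14.** *Let $1\le\gamma'\le4r$ and $L_0=\max\{1,L/3\}$. Define $b,a,p$ by*
$$b=(1-1/L_0)^{1/2},\qquad\frac{1+a}{1-a}=4\gamma'L,\qquad p=\frac{(1+a)^2}{(1+b)^2},$$
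*and let $0\le\theta^2\le r(1-a^2)/L_0$. Let $(f_t,z_t)$ be the stationary solution of*
$$z_{t+1}=bz_t+\eta_t,\qquad f_{t+1}=af_t+\theta z_t+\sqrt p\,\eta_t',$$
*with independent standard Gaussian innovations. Let $K_f,K_z$ be the covariance matrices of $T$ consecutive values, and put $H=K_z^{-1/2}K_fK_z^{-1/2}-I$. Then $a\ge b$, $1\le p\le4$, and*
$$H\succeq0,\qquad\|H\|\le Cr\gamma',\qquad\operatorname{tr}H\le Crn .$$
*Moreover, $\operatorname{Var}(f_t)\ge\gamma'L$, and $\operatorname{Var}(f_t)\ge rL_0$ if $\theta^2$ takes its largest allowed value.*

*Proof.* Put $\tau_a=4\gamma'L$ and $\tau_b=(1+b)/(1-b)=(1+b)^2L_0$. Then $1\le\tau_a/\tau_b\le12\gamma'$, which gives the claims about $a$ and $p$.

The ratio of the spectral densities of $f_t$ and $z_t$ is
$$\frac{p|1-be^{i\omega}|^2+\theta^2}{|1-ae^{i\omega}|^2}.$$
The part that does not involve $\theta$ is monotone in $\cos\omega$, and it ranges from $1$ to $(\tau_a/\tau_b)^2$. The other part is at most $\theta^2/(1-a)^2\le12r\gamma'$. Hence $0\preceq H\preceq Cr\gamma'I$.

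Write $f_t=f_t^0+f_t^1$, where the two independent parts are driven by $\eta'$ and $\eta$ respectively. Their variances are
$$\operatorname{Var}(f^0_t)=\frac{\tau_a}{(1+b)^2}\in[\gamma'L,\,4\gamma'L],\qquad\operatorname{Var}(f^1_t)=\frac{\theta^2L_0(1+ab)}{(1-a^2)(1-ab)}.$$
Since $1/(2L_0)\le1-ab\le1/L_0$, the second variance is at most $4rL_0$, and it is at least $rL_0$ for the largest $\theta^2$.

The explicit inverse of the AR(1) covariance matrix gives
$$\operatorname{tr}H+T=\operatorname{Var}(f_1)/L_0+(T-1)\,\mathbb E(f_2-bf_1)^2,$$
and
$$\mathbb E(f_2-bf_1)^2=p+(a-b)^2\operatorname{Var}(f_1^0)+\theta^2/(1-a^2).$$
Using $a-b\le1/L_0$ and $p-1\le3(a-b)$, the last expression is at most $1+Cr/L_0$. This proves the trace bound. □

Let $u$ be a unit vector, and let $g\sim N(0,H)$ and $f$ be independent of $G$. Splitting $G$ along $u$ shows that
$$fu^\top+K_z^{1/2}G(I-uu^\top)\overset d=K_z^{1/2}(gu^\top+G).\tag{4.4}$$
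We use three families of models, each indexed by an $s$-sparse unit vector $u$.

**Symmetric family.** Take $\gamma'=r$ and $\theta=0$ in Lemma 4.14, with
$$A=bI+(a-b)uu^\top,\qquad\Psi=I+(p-1)uu^\top.$$
Then $\lambda_1\ge rL$, $\lambda_2=L_0$ and $\tau(A)=4rL$. The model lies in $\mathcal M(s,r,L,\tau)\cap\mathcal M_0(s,r,L,4)$, and its data matrix has the law (4.4).

**White noise family.** For $L=1$, take $a=(\tau-1)/(\tau+1)$, with
$$A=auu^\top,\qquad\Sigma=I+(4r-1)uu^\top.$$
Since $4r(1-a^2)\ge4r/\tau\ge1$, we have $\Psi\succeq I=\Sigma_0$, so the model lies in $\mathcal M(s,r,1,\tau)$. The spectral density of $f_t$ lies between $4r/\tau\ge1$ and $4r\tau$. Hence $\mathbf X\overset d=gu^\top+G$ with $g\sim N(0,H)$, where now
$$H=\operatorname{Var}(f)-I\succeq0,\qquad\operatorname{tr}H\le4rT,\qquad\|H\|\le4r\tau.$$

**Hidden driver family.** Take $\gamma'=\gamma$ and the largest $\theta$ in Lemma 4.14. Put
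$$y_t=z_t-\beta f_t,\qquad\beta=\operatorname{Cov}(z_t,f_t)/\operatorname{Var}(f_t).$$
Then $|\beta|\le1$, $\operatorname{Var}(y_t)\le L_0$ and $\operatorname{Cov}(y_t,f_t)=0$. The pair $(f_t,y_t)$ is VAR(1) with eigenvalues $a$ and $b$. Its innovation covariance is at least $I/3$, because a $2\times2$ shear with $|\beta|\le1$ has squared singular values at least $(3-\sqrt5)/2$. If $L\le3$, then $b=\beta=0$, and the innovation covariance is at least $I$.

Split the coordinates into blocks of sizes $d'=\lfloor d/2\rfloor$ and $D=d-d'$. Let $u$ be supported on the first block, and let $w$ be a unit vector supported on the second. Let $\chi_t$ be independent of $(f,y)$ and have independent coordinates. These are copies of the process $z_t$ in the first block and standard white noise in the second. Define
$$X_t=f_tu+y_tw+(I-uu^\top-ww^\top)\chi_t .$$
This is a VAR(1) series with leading eigenvector $u$. It has $\lambda_2=L_0$, $\lambda_1\ge rL_0$, $\Psi\succeq(L_0/L)I$ and $\tau(A)=4\gamma L\ge\tau$. So it lies in $\mathcal M(s,r,L,\tau)$. The first block of $\mathbf X$ has the law (4.4), and the second block is $yw^\top+G'(I-ww^\top)$.

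The next lemma shows that the second block carries almost no information.

**Lemma 4.15.** *Fix $y\in\mathbb R^T$, and let $w$ be uniform on the unit sphere of $\mathbb R^D$, with $D\ge2T+2$. The total variation distance between $yw^\top+G'(I-ww^\top)$ and $G'$ is at most $C(T+\|y\|^2)/\sqrt D$.*

*Proof.* Both laws are invariant under rotations on the right, so it suffices to compare the $T\times T$ Gram matrices. Rotating on the left, assume that $y=\|y\|e_T$.

By Bartlett's decomposition, both Cholesky factors have independent entries, and their subdiagonal entries are standard Gaussian. The squared diagonal entries are $\chi^2_{D-i}+\|y\|^2\,1\{i=T\}$ in the first case and $\chi^2_{D-i+1}$ in the second.

The $\chi^2_{D-i}$ density is unimodal and bounded by $C/\sqrt D$. So a shift by $x$ changes its law by at most $C|x|/\sqrt D$ in total variation. Write $\chi^2_{D-i+1}=\chi^2_{D-i}+\chi^2_1$, condition on the last term, and sum over $i$. □

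We turn to the reduction. Call a sequence of random vectors $g\in\mathbb R^T$ *encodable* if, for some $m,q$ as in Assumption 2.1, one can sample in polynomial time a $T\times m$ matrix $W$ with two properties:

- $W1_R\overset d=g$ for every possible set $R$ of planted rows;
- for some fixed $\epsilon'>0$, $\|W\|^2\le s^{1-\epsilon'}$ with probability tending to one.

The Gaussianization, cloning and linear mixing steps below follow Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020).

**Lemma 4.16.** *Suppose that Assumption 2.1 holds, that $g$ is encodable, and that $d'/s^2\to\infty$ with $d'$ polynomial in $s$. Let $u=1_U/\sqrt s$ for a uniformly random $s$-subset $U$ of $\{1,\dots,d'\}$. Then every polynomial time function $\widetilde u$ of $gu^\top+G$ with $\|\widetilde u\|\le1$ satisfies*
$$\liminf\mathbb P(|\widetilde u^\top u|\le s^{-1/4})\ge1/2.$$
*The same holds with the partite versions of the assumption and of encodability.*

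*Proof.* We build a test for the planted clique problem. Let $\mu=1/\log s$, and let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each bit $1$ by a draw from $\varphi_\mu$. Replace each bit $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter is sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$ and at most $s$ trials.

A fair bit is mapped to a law within $\int(\varphi_\mu-2\varphi_0)_++2^{-s}\le Ce^{-c\log^2s}$ of $N(0,1)$. So, up to $o(1)$ in total variation, the resulting matrix $B$ is standard Gaussian under the null, and it has the additional mean $\mu1_R1_U^\top$ under the alternative.

Form $B_\pm=(B\pm G')/\sqrt2$. Given $R$ and $U$, these two matrices are independent. Sample $W$ and put $V=W\sqrt{2/s}/\mu$. With probability tending to one, $\|V\|\le1$. On that event, run $\widetilde u$ on
$$VB_++(I-VV^\top)^{1/2}G'' .$$
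Under the alternative this matrix equals $(W1_R)u^\top$ plus independent standard Gaussian noise. So $\widetilde u$ receives the intended input, up to $o(1)$ in total variation.

Reject the null if $\|B_-\widetilde u\|_\infty>\log s$. Under the null this has probability $o(1)$. Under the alternative, if $|\widetilde u^\top u|>s^{-1/4}$, a planted entry of $B_-\widetilde u$ has variance at most one and mean at least $s^{1/4}/(\sqrt2\log s)$ in absolute value. The two error probabilities therefore sum to at most $\mathbb P(|\widetilde u^\top u|\le s^{-1/4})+o(1)$. □

**Lemma 4.17.** *If $\operatorname{tr}H\le Crn$, $\|H\|\le Cr\gamma$ and $n\le s^{-\epsilon}n_{\rm c}$, then $g\sim N(0,H)$ is encodable.*

*Proof.* Put $h_1=Crn$ and $h_2=Cr\min\{n,\gamma\}$, which bound the trace and the norm of $H$. Either $n\le2s^{1-\epsilon}/r$ or $n\le2s^{2-\epsilon}/(r^2\gamma)$. In both cases $h_1h_2\le Cs^{2-\epsilon}$. Take
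$$q=\big\lceil s^{\epsilon/8}\sqrt{h_1/h_2}\,\big\rceil,\qquad m=q^2\lceil\log s\rceil,\qquad W=H^{1/2}\Xi/\sqrt q,$$
where $\Xi$ is a $T\times m$ standard Gaussian matrix. Then $W1_R\sim N(0,H)$ whenever $|R|=q$. By (4.2) and a $1/4$-net of the sphere in $\mathbb R^m$, with probability tending to one,
$$\|W\|^2\le C(h_1+mh_2)/q\le Cs^{\epsilon/8}\sqrt{h_1h_2}\,\log s\le Cs^{1-3\epsilon/8}\log s .\qquad\square$$

*Proof of Theorem 4.2.* Use the hidden driver family, with $w$ uniform on its sphere. By Lemma 4.15, replacing the second block by independent Gaussian noise changes the joint law of $u$ and the data by at most $CTL/\sqrt d=o(1)$.

After this replacement, the data can be generated in polynomial time from $gu^\top+G$: multiply by $K_z^{1/2}$ and append the noise block. Restrict the output of the estimator to the first block, and apply Lemmas 4.14, 4.17 and 4.16. This bounds the average failure probability over $(u,w)$, and hence the supremum.

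If $L=1$, apply Lemmas 4.17 and 4.16 to the white noise family, with $d'=d$. □

*Proof of Corollary 4.3.* With $L'\le L$ as in Lemma 4.9, the model belongs to $\mathcal M(s,r,L',\min\{\tau(A),4rL'\})$. For this class $\gamma\ge r/(1200\kappa)$, and $1+T/L'\ge n$. So Theorem 4.1 gives the upper bound. For the lower bound, apply Lemmas 4.17 and 4.16 to the symmetric family, with $\gamma=r$ and $d'=d$. □

*Proof of Theorem 4.4.* Use the white noise family, with $d'=d$. Put
$$q=\lfloor\sqrt T/\log s\rfloor,\qquad\ell=\lfloor T/q\rfloor,\qquad m=q\ell\le T.$$
Then $m/q^2\asymp\log^2s$, $\ell\le C\sqrt T\log s$ and $r\sqrt T\le s^{1-\epsilon/2}$. All bounds below hold with probability tending to one.

(a) The matrix $S$ is unchanged if $\mathbf X$ is multiplied on the left by a uniformly random orthogonal matrix $O$. By Lemma 4.16, it suffices to encode $Og$. Take $W=\|g\|Q/\sqrt q$, where $Q$ is a uniformly random $T\times m$ matrix with orthonormal columns. Then $W1_R\overset d=Og$. By Markov's inequality,
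$$\|W\|^2\le4rT(\log s)/q\le Cs^{1-\epsilon/2}\log^2s.$$

(b) It suffices to encode, in the partite sense, a uniformly permuted copy of $g$. Sample such a copy, let $\bar g$ be its mean, and subtract $\bar g$ from every entry to obtain $z$. Split $\{1,\dots,T\}$ into sets $I_1,\dots,I_q$ of size $\ell$ or $\ell+1$. For each of the $\ell$ rows in the $j$-th group of the clique instance, let the corresponding column of $W_0$ be an independent uniform permutation of $z_{I_j}$, supported on $I_j$. Put
$$W=W_0+(\bar g/q)\,1_T1_m^\top,$$
where $1_T$ and $1_m$ are vectors of ones. Since $R$ has one row in each group, $W1_R$ is a uniformly permuted copy of $g$.

We bound the two terms of $W$. Since $\mathbb E\,T\bar g^2\le\|H\|\le4r\tau$, the second term has squared norm
$$T\bar g^2m/q^2\le Cs^{1-\epsilon}\log^3s.$$

Let $\Lambda=\|z\|_\infty$, so that $\Lambda\le C\sqrt r\log s$. Hoeffding's (1963) inequality for sampling without replacement gives $(\sum_{i\in I_j}z_i)^2\le|I_j|\Lambda^2\log^2s$ for all $j$. Now condition on $z$. The matrix $W_0$ is block diagonal, with independent columns of squared norm at most $(\ell+1)\Lambda^2$. The second moment matrix of a column in block $j$ has the eigenvalue $(\sum_{I_j}z_i)^2/|I_j|$ along the constant vector, and its other eigenvalues are at most $2\Lambda^2$.

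We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $t\times t$ matrices of norm at most $\Delta$, it states that the norm of their sum exceeds $x$ with probability at most $t\,2^{-x/\Delta}$, provided that $x$ is at least six times the norm of the expected sum. Applying it to every block gives
$$\|W_0\|^2\le6(\ell+1)\Lambda^2\log^2s\le Cs^{1-\epsilon/2}\log^5s .$$
Lemma 4.16 completes the proof. □

*Proof of Proposition 4.5(b).* Use the symmetric family. By (4.4) and joint convexity, the Kullback–Leibler divergence between the models with eigenvectors $u$ and $u'$ is at most
$$\tfrac12\operatorname{tr}(H)\|u-u'\|^2\le Crn\|u-u'\|^2.$$

The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) provides nonnegative $(s-1)$-sparse unit vectors $v_1,\dots,v_N\in\mathbb R^{d-1}$ with pairwise distances at least $2^{-1/2}$ and $\log N\ge cs\log(ed/s)$. Put $u_j=(\sqrt{1-x^2},\,xv_j)$, where $x^2=c'\min\{1,s\log(ed/s)/(rn)\}$. The pairwise sines are at least $x/2$. For small $c'$, all divergences are at most $\frac12\log N$.

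Birgé's form of Fano's inequality (Massart, 2007, Corollary 2.18) states that any rule for identifying $j$ then has, for some $j$, success probability at most $2e/(2e+1)<6/7$. The claim follows by rounding $\widetilde u$ to the nearest $u_j$ in angle. □

## 5 An Example and Limitations

Take $L=1$, $d=s^3$ and $r=\tau=s^\alpha$ with $0<\alpha<1$. Table 1 gives the exponent $e$ for which $T=s^{e+o(1)}$ observations are necessary and sufficient. The polynomial time lower bounds are conditional on Assumption 2.1, and the fourth row uses its partite version.

Table 1: Exponent of the required series length.

| Estimators | $0<\alpha<1/2$ | $1/2\le\alpha<1$ |
|---|---|---|
| Unrestricted | $1-\alpha$ | $1-\alpha$ |
| Polynomial time | $2-3\alpha$ | $1-\alpha$ |
| Polynomial time, using only $S$ | $2-2\alpha$ | $2-2\alpha$ |
| Polynomial time, ignoring the order | $2-2\alpha$ | not determined here |
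| Polynomial time, on i.i.d. data ($\tau=1$) | $2-2\alpha$ | $2-2\alpha$ |

The hard instances in the last row have the same covariance matrix as those in the rows above it. At $\alpha=1/2$, about $\sqrt s$ consecutive observations suffice for an efficient estimator, while about $s$ independent observations are needed.

The results are limited to Gaussian VAR(1) series with known mean zero, to the leading eigenvector, and to $r\ge2$. The computational lower bounds are conditional, leave a factor $s^{o(1)}$, and require $d\gg s^2$. For general $L$ and $\tau$ they require $d\gg(s+TL)^2$. Theorem 4.4 is sharp only for bounded $L$. We have not optimized constants, and we report no numerical experiments.
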